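# A Short Proof of the Optimal Proximity Bound for $m$ Equations in $m+1$ Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $A\in\mathbb{Z}^{m\times(m+1)}$ have rank $m$, let $\boldsymbol b\in\mathbb{Z}^m$, and suppose that $P=\{\boldsymbol x\in\mathbb{R}^{m+1}_{\ge0}:A\boldsymbol x=\boldsymbol b\}$ contains an integer point. Williams showed that each vertex of $P$ lies within $\ell_\infty$-distance $\Delta(A)/\gcd(A)-1$ of an integer point of $P$. Here $\Delta(A)$ and $\gcd(A)$ are the largest absolute value and the greatest common divisor of the $m\times m$ minors of $A$. We prove this in a few lines from a single integer vector in the kernel of $A$, with no choice of basis, lattice determinant or case distinction. The same vector shows that, for every such $A$, some right-hand side attains the bound.

**Keywords:** Integer programming, linear relaxation, proximity, subdeterminants, lattice points.

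## 1. Introduction

We begin with notation. Let $A\in\mathbb{Z}^{m\times n}$ have rank $m<n$ and let $\boldsymbol b\in\mathbb{Z}^m$. Write $\Delta(A)$ for the largest absolute value of an $m\times m$ minor of $A$, and $\gcd(A)$ for the greatest common divisor of these minors. Suppose that the polyhedron

$$P=P(A,\boldsymbol b)=\{\boldsymbol x\in\mathbb{R}^n_{\ge0}:A\boldsymbol x=\boldsymbol b\}$$

contains an integer point. Following [4, 9], its *(maximum) vertex distance* is

$$d(A,\boldsymbol b)=\max_{\boldsymbol x^*}\ \min_{\boldsymbol z\in P\cap\mathbb{Z}^n}\|\boldsymbol x^*-\boldsymbol z\|_\infty,$$

where $\boldsymbol x^*$ runs over the vertices of $P$. This quantity measures how far a vertex solution of a linear relaxation can be from the feasible points of the integer program.

The sensitivity theorem of Cook et al. [6] gives $d(A,\boldsymbol b)\le(n-m)\Delta(A)$, and Celaya et al. [5] reduced the factor $n-m$ when it is at least two. Eisenbrand and Weismantel [7] obtained the $\ell_1$-bound $m(2m\|A\|_\infty+1)^m$, where $\|A\|_\infty$ is the largest absolute entry of $A$. In the Euclidean norm, Aliev, Celaya and Henk [2] proved the bound $\sqrt{\det(AA^T)}/\gcd(A)-1$, which Aliev et al. [1] extended to optimal integer solutions. The sharp estimate $d(A,\boldsymbol b)\le\Delta(A)/\gcd(A)-1$ was established for $m=1$ by Aliev, Henk and Oertel [4], and recently for $m=2$ by Kuhlmann and Xu [8]. Williams [9] proved it for all $m$ when $n=m+1$. This last result is our subject.

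**Theorem 1** (Williams [9]). *Let $A\in\mathbb{Z}^{m\times(m+1)}$ have rank $m$, let $\boldsymbol b\in\mathbb{Z}^m$, and suppose that $P(A,\boldsymbol b)$ contains an integer point. Then*

$$d(A,\boldsymbol b)\le\frac{\Delta(A)}{\gcd(A)}-1.\tag{1}$$

The proof in [9] fixes a basis for the vertex and projects the integer solutions of $A\boldsymbol x=\boldsymbol b$ onto the nonbasic coordinate. It quotes from [3] the determinant of the projected lattice, takes a least residue, lifts back by Cramer's rule, and estimates the basic and nonbasic coordinates separately. The theorem can also be deduced from the bound for corner polyhedra in [3, Theorem 1], which rests on the same determinant formula and on Cramer's rule. Both routes also require the lifted point to be nonnegative, which follows from convexity.

Our proof, in Section 2, needs none of these steps. We take the feasible integer point nearest to the vertex and try to move it by an integer kernel vector in the direction of the vertex. Some coordinate must turn negative, and that coordinate alone gives (1).

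The ingredients have precedents. Subtracting integer kernel vectors is the method of Cook et al. [6]. For one-dimensional polyhedra it gives a distance strictly below $\Delta(A)/\gcd(A)$; compare [5, Theorem 4]. This falls short of (1), because the distance need not be an integer. The fact that a violated integral inequality is violated by at least one is exploited in the volume arguments of [5, Lemma 2] and [2, Lemma 3], and also in [8, Corollary 2]. Our closing estimate has the same form as the last one in [9]. The simplification comes from letting the failed step select the coordinate, instead of fixing it in advance through a basis.

Williams shows that (1) is sharp by an example with $m=2$, and [4, 8] contain families of extremal examples. In Section 3 we check that, when $n=m+1$, every matrix is extremal.

**Theorem 2.** *Let $A\in\mathbb{Z}^{m\times(m+1)}$ have rank $m$, and let $\boldsymbol 1\in\mathbb{Z}^{m+1}$ be the all-ones vector. Then equality holds in (1) for*

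$$\boldsymbol b=\left(\frac{\Delta(A)}{\gcd(A)}-1\right)A\boldsymbol 1.$$

As in [9], Theorem 1 bounds the additive integrality gap independently of $\boldsymbol b$.

**Corollary 1** (Williams [9]). *Under the hypotheses of Theorem 1, let $\boldsymbol c\in\mathbb{Q}^{m+1}$ be such that $\boldsymbol c^T\boldsymbol x$ is bounded below on $P$. Then*

$$\min_{\boldsymbol z\in P\cap\mathbb{Z}^{m+1}}\boldsymbol c^T\boldsymbol z-\min_{\boldsymbol x\in P}\boldsymbol c^T\boldsymbol x\le\left(\frac{\Delta(A)}{\gcd(A)}-1\right)\|\boldsymbol c\|_1.$$

To see this, apply Theorem 1 at an optimal vertex $\boldsymbol x^*$ and use $\boldsymbol c^T(\boldsymbol z-\boldsymbol x^*)\le\|\boldsymbol c\|_1\|\boldsymbol z-\boldsymbol x^*\|_\infty$.

## 2. Proof of Theorem 1

Put $D=\Delta(A)/\gcd(A)$. Let $A_{(i)}$ denote $A$ with its $i$-th column deleted, and define the usual vector of signed minors $\boldsymbol g\in\mathbb{Z}^{m+1}$ by

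$$g_i=(-1)^i\,\frac{\det A_{(i)}}{\gcd(A)},\qquad 1\le i\le m+1.$$

Then $\|\boldsymbol g\|_\infty=D\ge1$. Writing any row $\boldsymbol a^T$ of $A$ on top of $A$ gives a square matrix with two equal rows, and expanding its determinant along the top row gives $\boldsymbol a^T\boldsymbol g=0$. Since $A$ has rank $m$, it follows that $\ker A=\mathbb{R}\boldsymbol g$.

*Proof.* Let $\boldsymbol x^*$ be a vertex of $P$. Then $P$ lies on the line $\boldsymbol x^*+\mathbb{R}\boldsymbol g$ and has $\boldsymbol x^*$ as an endpoint. Replacing $\boldsymbol g$ by $-\boldsymbol g$ if necessary, every point of $P$ has the form $\boldsymbol x^*+t\boldsymbol g$ with $t\ge0$. Let $\boldsymbol z=\boldsymbol x^*+t\boldsymbol g$ be the integer point of $P$ with the least $t$. It exists because a bounded segment contains only finitely many integer points.

The integer point $\boldsymbol z-\boldsymbol g$ solves $A\boldsymbol x=\boldsymbol b$, but by the minimality of $t$ it is not in $P$. It therefore has a negative coordinate, so $0\le z_i\le g_i-1$ for some $i$. Since $x_i^*\ge0$,

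$$t\,g_i=z_i-x_i^*\le g_i-1.$$

Multiplying by $D/g_i\ge1$ gives

$$\|\boldsymbol z-\boldsymbol x^*\|_\infty=tD\le D-\frac{D}{g_i}\le D-1.\qquad\square$$

## 3. Proof of Theorem 2

*Proof.* Take $D$ and $\boldsymbol g$ as in Section 2, with the sign of $\boldsymbol g$ chosen so that $g_i=D$ for some $i$. The points

$$\boldsymbol z=(D-1)\boldsymbol 1\qquad\text{and}\qquad\boldsymbol x^*=(D-1)\left(\boldsymbol 1-\frac{\boldsymbol g}{D}\right)$$

are nonnegative and solve $A\boldsymbol x=\boldsymbol b$. Hence both lie in $P$, and $\boldsymbol z$ is integral. As $x_i^*=0$ and $g_i>0$, no point $\boldsymbol x^*+t\boldsymbol g$ with $t<0$ belongs to $P$, so $\boldsymbol x^*$ is a vertex.

The entries of $\boldsymbol g$ have greatest common divisor one, so every integer point of $P$ has the form $\boldsymbol w=\boldsymbol z+k\boldsymbol g$ with $k\in\mathbb{Z}$. The condition $w_i=D-1+kD\ge0$ forces $k\ge0$. Therefore

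$$\|\boldsymbol w-\boldsymbol x^*\|_\infty\ge w_i\ge D-1.$$

Thus $d(A,\boldsymbol b)\ge D-1$, and Theorem 1 gives the reverse inequality. $\square$

## References

Numbered statements are cited from the arXiv version where one is listed.

[1] I. Aliev, G. Averkov, W. Jones and T. Oertel. Optimal proximity bound and product function estimates in integer linear programming. arXiv:2606.13579, 2026.

[2] I. Aliev, M. Celaya and M. Henk. Sparsity and integrality gap transference bounds for integer programs. arXiv:2311.06605, 2023.

[3] I. Aliev, M. Celaya, M. Henk and A. Williams. Distance-sparsity transference for vertices of corner polyhedra. *SIAM Journal on Optimization*, 31(1):200–216, 2021. arXiv:2007.00950.

[4] I. Aliev, M. Henk and T. Oertel. Distances to lattice points in knapsack polyhedra. *Mathematical Programming*, 182:175–198, 2020. arXiv:1805.04592.

[5] M. Celaya, S. Kuhlmann, J. Paat and R. Weismantel. Improving the Cook et al. proximity bound given integral valued constraints. In *Integer Programming and Combinatorial Optimization*, pages 84–97. Springer, 2022. arXiv:2111.01782.

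[6] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34(3):251–264, 1986.

[7] F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1):1–14, 2019.

[8] S. Kuhlmann and L. Xu. Sharp proximity bounds for integer programs with few rows. arXiv:2611.14052, 2026.

[9] A. Williams. Finding an optimal proximity bound in a very special scenario. *WSEAS Transactions on Mathematics*, 21:600–603, 2022.
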